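# Which Convex Sets Admit Quasi-Newton Steps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Quasi-Newton Steps algorithm of Mhammedi and Gatmiry is fast on the Euclidean ball because every Hessian of its barrier is a scalar matrix plus a positive rank-one matrix. We ask which convex sets have a barrier of this kind. In dimension $d\ge3$, we show that the exact structure exists only on balls. We then allow a correction of any given rank and signature, together with a bounded spectral error. Such a barrier exists if and only if the Jacobians of the Euclidean projection onto the set have the corresponding structure. The equivalence loses a factor that is polynomial in the rank and independent of the dimension, the set and the barrier parameter. The universal barrier is always optimal up to such a factor. For positive corrections, the loss becomes an absolute constant once the rank is doubled. Given a self-concordant barrier with this structure, we obtain logarithmic regret for exp-concave losses without projections, matrix inversions or a reduction to the ball.

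## 1 Introduction

In Online eXp-concave Optimization (OXO), a learner picks a point $w_t$ of a convex set $K\subset\mathbb R^d$ in each round and then observes an exp-concave loss $f_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in K}\sum_{t=1}^Tf_t(w).$$
The Online Newton Step [HAK07] has regret $O(d\ln T)$, but it needs generalized projections. On the unit ball, the Online Quasi-Newton Steps (OQNS) algorithm of Mhammedi and Gatmiry [MG23] avoids them by regularizing with a multiple of $\Psi(x)=-\ln(1-\|x\|^2)$. Its speed comes from the identity
$$\nabla^2\Psi(x)=\frac{2}{1-\|x\|^2}\,I+\frac{4}{(1-\|x\|^2)^2}\,xx^\top .$$
Once the rank-one term is set aside, the Hessian is described by a single number. An inverse stored at one *landmark* can then be reused at every point where this number is similar, however distant that point is.

Mhammedi and Gatmiry identify this structure as an obstacle to treating other sets directly, and they reduce those sets to the ball instead. We ask how special the structure is:

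> *On which convex sets is there a barrier whose Hessians are all close to a scalar matrix plus a matrix of low rank?*

Closeness within a spectral factor $\kappa$ is enough for an algorithm, since an iterative solver pays about $\sqrt\kappa$ for it. For the same reason, a useful answer must not depend on the dimension. Losing a factor $d^2$ in $\kappa$ already costs as much as solving each Newton system from scratch.

**Contributions.** Let $\kappa_{k,l}(\Psi)$ be the worst condition number of $\nabla^2\Psi(x)$ after its $k$ largest and $l$ smallest eigenvalues are discarded. Let $\pi_{k,l}(K)$ be the corresponding quantity for the Jacobian of the Euclidean projection onto $K$. For a smooth set, $\pi_{k,l}(K)$ is the largest ratio of two specified principal curvatures at the same boundary point.

Our main result (Theorem 9) holds for every convex body, without smoothness or symmetry assumptions:
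$$\frac{\pi_{k,l}(K)}{\mathrm{poly}(k,l)}\ \le\ \inf_\Psi\kappa_{k,l}(\Psi)\ \le\ \kappa_{k,l}(\Psi_K)\ \le\ \mathrm{poly}(k,l)\,\pi_{k,l}(K).$$
The infimum is over all barriers, self-concordant or not, and $\Psi_K$ is the universal barrier of Nesterov and Nemirovskii. Thus a single barrier is nearly optimal for all ranks. Its parameter is $d$, which is the order that logarithmic regret can afford.

For positive corrections ($l=0$), as in OQNS, we prove more:

- Absolute constants replace $\mathrm{poly}(k,l)$ if the rank may grow from $k$ to $2k-1$ (Theorem 5).
- The exact structure used by OQNS forces $K$ to be a ball (Corollary 6).
- The approximate structure survives Minkowski sums with arbitrarily many summands (Corollary 7).

Finally, Theorem 12 extends the landmark method to every self-concordant barrier with finite $\kappa_{k,l}$.

**Related Works.** Online Newton steps with a barrier go back to [AHR12]. Gatmiry and Mhammedi [GM23] reuse Hessians of general barriers at nearby points. Wang, Zhao and Zhou [WZZ26] simplify the approach of [MG23] by postponing generalized projections. Bai, Zhang and Zhang [BZZ26] obtain logarithmic regret with one Euclidean projection and $O(d^2)$ further operations in every round. These works do not ask which sets have barriers with the structure above, and we know of no earlier characterization, even for rank one. Existing classifications of barriers concern other identities [HG02, Hil13].

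The general comparison previously available comes from Dikin ellipsoids [NN94]. It shows that self-concordant barriers with parameters $\nu$ and $\nu'$ have the same $\kappa_{k,l}$ up to a factor $O(\nu^2\nu'^2)$. This factor is $d^4$ for parameters of order $d$.

The closest geometric results allow no exceptional curvatures or eigenvalues. Andrews [And94] bounds the ratio of the widths of a body by the pointwise ratio of its curvatures. Kovalev and Maldonado [KM05] show that convex functions with quasiconformal gradient are those with round sections. We need a local-to-global statement that allows outliers and controls covariance matrices. Its proof uses inequalities for log-concave measures, which are credited in Appendix A.

**Outline.** Section 2 gives the definitions. Section 3 treats positive corrections. Section 4 treats corrections of either sign and the application to OXO. Section 5 discusses limitations.

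## 2 Preliminaries

Throughout, $d\ge3$ and $K\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. Its support function is $h_K(u)=\max_{x\in K}\langle x,u\rangle$. We write $V^*$ for the convex conjugate of $V$ and $\lambda_1(M)\ge\dots\ge\lambda_d(M)$ for the eigenvalues of $M$. The letter $C$ denotes absolute constants.

A *barrier* is a $C^2$ function on $\operatorname{int}K$ that has positive definite Hessian and tends to $+\infty$ at $\partial K$. The *universal barrier* is, up to an additive constant,
$$\Psi_K(x)=\ln\int e^{\langle x,u\rangle-h_K(u)}\,du .$$
It is a $d$-self-concordant barrier [NN94, LY21]. Let $\operatorname{Cov}(V)$ be the covariance of the probability density proportional to $e^{-V}$. Differentiating under the integral gives
$$\nabla^2\Psi_K(x)=\operatorname{Cov}\big(h_K-\langle x,\cdot\rangle\big).\tag{1}$$

**Definition 1 (Distortion).** Let $k,l\ge0$ and $k+l\le d-2$. For $M\succeq0$, set
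$$\kappa_{k,l}(M)=\lambda_{k+1}(M)/\lambda_{d-l}(M),$$
with $0/0=1$. For a barrier, set $\kappa_{k,l}(\Psi)=\sup_x\kappa_{k,l}(\nabla^2\Psi(x))$.

For $M\succ0$, the Courant–Fischer theorem shows that $\kappa_{k,l}(M)$ is the least $\kappa$ for which
$$\lambda I+P-Q\preceq M\preceq\kappa(\lambda I+P-Q)$$
for some $\lambda>0$ and some $P,Q\succeq0$ of ranks at most $k$ and $l$. The barrier of OQNS has $\kappa_{1,0}=1$. We will use repeatedly that inverting $M$ exchanges $k$ and $l$, and that adding $\varepsilon I$ with $\varepsilon\ge0$ cannot increase the distortion.

The Euclidean projection onto $K$ is the gradient of the convex function
$$F_K(z)=\max_{x\in K}\big(\langle x,z\rangle-\|x\|^2/2\big).$$
The projection is Lipschitz, so its Jacobian $\nabla^2F_K$ exists almost everywhere.

**Definition 2 (Pinching).** We set $\pi_{k,l}(K)=\operatorname{ess\,sup}_z\kappa_{l,k}(\nabla^2F_K(z))$.

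The indices are exchanged because the Jacobian plays the role of an inverse Hessian. Suppose that $\partial K$ is $C^2$ near $x$, with finite principal radii $r_1\ge\dots\ge r_{d-1}>0$. At distance $t$ along the outer normal, the Jacobian has eigenvalues $r_i/(r_i+t)$ and $0$. For a smooth body with positive curvature and $k\ge1$, letting $t\to\infty$ gives
$$\pi_{k,l}(K)=\max_{x\in\partial K}\ r_{l+1}(x)/r_{d-k}(x).\tag{2}$$

Two limits connect barriers, projections and support functions. Given a barrier $\Psi$, let $F_t=(\Psi/t+\|\cdot\|^2/2)^*$. Its Hessians have the form $(I+\nabla^2\Psi(x)/t)^{-1}$. Hence $\nabla F_t$ is Lipschitz and
$$\kappa_{l,k}(\nabla^2F_t(z))\le\kappa_{k,l}(\Psi)\qquad\text{for all }z.\tag{3}$$
The definitions also give, as $t\to\infty$,
$$F_t(z)\to F_K(z),\qquad F_K(tu)/t\to h_K(u).\tag{4}$$
Like all pointwise limits of finite convex functions, these are locally uniform.

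## 3 Barriers With Positive Low-Rank Corrections

In this section, $l=0$ and $1\le k<d/2$. We first pass from a barrier to the set, and then from the set to its universal barrier.

### 3.1 A Convex Condition on the Support Function

The limits in (4) only give weak convergence of Hessians, which need not preserve a rank constraint. We therefore count exceptional eigenvalues fractionally. For $q\ge1$, let $\Gamma_{k,q}$ be the set of $M\succeq0$ for which some $\tau\ge0$ satisfies
$$M\preceq q\tau I,\qquad \operatorname{tr}(\tau I-M)_+\le k\tau.\tag{5}$$
Here $\operatorname{tr}(A)_+$ is the sum of the positive eigenvalues of $A$. This function is convex, monotone and positively homogeneous, so $\Gamma_{k,q}$ is a convex cone. The cone is closed because (5) implies $(d-k)\tau\le\operatorname{tr}M$. Taking $\tau=\lambda_{d-k}(M)$ shows that it contains every $M$ with $\kappa_{0,k}(M)\le q$.

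Call a finite convex function $V$ *$(k,q)$-round* if $\int V\,\nabla^2\varphi\in\Gamma_{k,q}$ for every smooth, compactly supported $\varphi\ge0$. Where $\nabla V$ is locally Lipschitz, this means that $\nabla^2V\in\Gamma_{k,q}$ almost everywhere.

Roundness is preserved by nonnegative combinations, averages and pointwise limits. It is also preserved by rotating, translating or dilating the variable, and by adding a linear function or $\varepsilon\|\cdot\|^2$.

**Lemma 3.** *Suppose that $\pi_{k,0}(K)\le q$, or that $K$ has a barrier with $\kappa_{k,0}(\Psi)\le q$. Then $F_K$ and $h_K$ are $(k,q)$-round.*

**Proof.** In the first case, $F_K$ is round by definition. In the second, each $F_t$ is round by (3), so $F_K$ is round by (4). In both cases, the second limit in (4) shows that $h_K$ is round. ∎

### 3.2 Distortion Guarantee

By (1), it remains to pass from a round function to its covariance. The next lemma, proved in Appendix B.2, does this with no dependence on $d$. Call $V$ *regular* if it is smooth and $cI\preceq\nabla^2V\preceq c'I$ for some $c,c'>0$.

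**Lemma 4.** *If $V$ is regular and $(k,q)$-round, then $\kappa_{2k-1,0}(\operatorname{Cov}(V))\le Cq$.*

The hypothesis only compares eigenvalues at the same point. The scale of $\nabla^2V$ may vary by any factor between points.

**Theorem 5 (Positive corrections).** *If $h_K$ is $(k,q)$-round, then $\kappa_{2k-1,0}(\Psi_K)\le Cq$. Moreover, every barrier $\Psi$ of every convex body $K$ satisfies*
$$\kappa_{2k-1,0}(\Psi_K)\le C\min\{\pi_{k,0}(K),\ \kappa_{k,0}(\Psi)\},\qquad \pi_{2k-1,0}(K)\le2\,\kappa_{k,0}(\Psi).$$

**Proof.** Fix $x\in\operatorname{int}K$, and let $\varphi_\varepsilon$ be a standard mollifier. The function
$$V_\varepsilon=h_K*\varphi_\varepsilon-\langle x,\cdot\rangle+\varepsilon\|\cdot\|^2$$
is round. It is regular because $h_K$ is Lipschitz. Apply Lemma 4 and let $\varepsilon\to0$, using (1) and the continuity of covariances (fact (L6) in Appendix A). This proves the first claim. Together with Lemma 3, it gives the first displayed inequality.

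If $M$ satisfies (5), fewer than $2k$ of its eigenvalues lie below $\tau/2$. Thus $\kappa_{0,2k-1}(M)\le2q$. By Lemma 3, this applies to $\nabla^2F_K$ almost everywhere, with $q=\kappa_{k,0}(\Psi)$. ∎

For $k=1$ the rank does not grow, and the factor $2$ can be removed.

**Corollary 6 (Rigidity of the ball).** *Every barrier satisfies $\pi_{1,0}(K)\le\kappa_{1,0}(\Psi)$. If every Hessian of $\Psi$ has the form $\lambda I+vv^\top$, then $K$ is a Euclidean ball.*

**Proof.** Let $q=\kappa_{1,0}(\Psi)$, assumed finite. If $M\in\Gamma_{1,q}$ is singular, its zero eigenvalue uses the whole allowance in (5). Its other eigenvalues therefore lie in $[\tau,q\tau]$. The Jacobian of the projection equals $I$ inside $K$. Outside $K$ it is singular, since the projection is constant along normal rays. Lemma 3 now gives the first claim.

Suppose that $q=1$. For a smooth probability density $\chi$ on $SO(d)$, let
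$$\bar h(u)=\int h_K(Ru)\chi(R)\,dR.$$
This function is $(1,1)$-round, positively homogeneous, and smooth away from the origin. Homogeneity gives $\nabla^2\bar h(u)u=0$. By the previous paragraph, $\nabla^2\bar h(u)=\rho(u)(I-uu^\top)$ on the unit sphere, for a smooth function $\rho$.

In local coordinates on the sphere, this reads $\partial_i(\nabla\bar h)=\rho\,\partial_iu$. Equality of mixed derivatives gives $\partial_j\rho\,\partial_iu=\partial_i\rho\,\partial_ju$. The sphere has dimension at least two, so $\rho$ is constant. Hence $\bar h(u)=\langle c,u\rangle+\rho\|u\|$ for some $c$. Functions of this form make up a finite-dimensional space. Letting $\chi$ concentrate at the identity shows that $h_K$ belongs to it, so $K$ is a ball. ∎

The approximate structure is much more flexible.

**Corollary 7 (Minkowski sums).** *Let $K=K_1+\dots+K_m$, where each $K_i$ has a barrier with $\kappa_{k,0}\le q$. Then $\kappa_{2k-1,0}(\Psi_K)\le Cq$, whatever $m$ is.*

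**Proof.** Support functions add, so $h_K$ is $(k,q)$-round by Lemma 3. Apply Theorem 5. ∎

For example, each $K_i$ may be a different intersection of $k$ balls of arbitrary radii. The logarithmic barriers of these sets have $\kappa_{k,0}=1$.

## 4 Barriers With General Low-Rank Corrections

Negative corrections occur for simple sets such as the product of a ball and an interval. The method of Section 3 does not cover them. They correspond to large exceptional eigenvalues of $\nabla^2F_K$, and such eigenvalues accumulate under averaging. We instead find a low-dimensional affine subspace that witnesses the distortion of a covariance matrix.

### 4.1 Characterization via Reduction to Low Dimension

**Lemma 8.** *Let $n=k+l+2\le d$, and let $V:\mathbb R^d\to\mathbb R$ be strongly convex with Lipschitz gradient. If $\kappa_{l,k}(\nabla^2V)\le q$ almost everywhere, then $\kappa_{k,l}(\operatorname{Cov}(V))\le Cn^9q$.*

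The proof is in Appendix B.3. Suppose that the measure is wide in $k+1$ directions and narrow in $l+1$ others. The Prékopa–Leindler inequality produces a large simplex, lying over the wide directions, on which $V$ is nearly affine. Adding the narrow directions gives an affine subspace of dimension $n$. A partial Legendre transform on this subspace then finds one point where $\nabla^2V$ has both $k+1$ small eigenvalues and $l+1$ large ones.

The lemma yields both directions of the characterization.

**Theorem 9 (Characterization).** *Let $K$ be a convex body and $n=k+l+2\le d$.*

*(a) Every barrier $\Psi$ of $K$ satisfies $\pi_{k,l}(K)\le Cn^9\,\kappa_{k,l}(\Psi)$.*

*(b) The universal barrier satisfies $\kappa_{k,l}(\Psi_K)\le Cn^9\,\pi_{k,l}(K)$.*

**Proof.** **[Case (a)]** Let $z$ be a point where the Jacobian $J=\nabla^2F_K(z)$ exists. By (4), we can choose $t_j$ such that $|F_{t_j}-F_K|\le j^{-3}$ on the unit ball around $z$. For $\varepsilon>0$, define
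$$V_j(v)=j^2\Big(F_{t_j}(z+v/j)-F_K(z)-\langle\nabla F_K(z),v\rangle/j\Big)+\frac\varepsilon2\|v\|^2 .$$
By (3), each $V_j$ satisfies the hypotheses of Lemma 8 with $q=\kappa_{k,l}(\Psi)$. Also, $V_j(v)\to\frac12v^\top(J+\varepsilon I)v$ for every $v$. Fact (L6) gives $\operatorname{Cov}(V_j)\to(J+\varepsilon I)^{-1}$. Therefore $\kappa_{l,k}(J+\varepsilon I)\le Cn^9q$. Let $\varepsilon\to0$.

**[Case (b)]** Fix $x\in\operatorname{int}K$ and define
$$V_t(u)=F_K(tu)/t-\langle x,u\rangle+\|u\|^2/(2t).$$
Its Hessian is $t\nabla^2F_K(tu)+I/t$ almost everywhere, so Lemma 8 applies with $q=\pi_{k,l}(K)$. By (4), (L6) and (1), $\operatorname{Cov}(V_t)\to\nabla^2\Psi_K(x)$ as $t\to\infty$. ∎

**Remark 10 (Examples).**

- For a polytope, the Jacobian is an orthogonal projector of rank $l+1$ on an open set lying over any $(l+1)$-dimensional face. Thus every barrier has $\kappa_{k,l}=\infty$ for all admissible $k,l$.
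- Consider the $\ell_p$ ball with $1<p<\infty$ and $p\ne2$. At a boundary point with $x_i=\varepsilon^i$ for $i\ge2$, the principal curvatures have orders $\varepsilon^{i(p-2)}$. The computation behind (2) shows that every barrier has $\kappa_{k,l}=\infty$ for all admissible $k\ge1$ and $l$.
- Bounds on the curvatures themselves are unnecessary. Take a body of revolution that is smooth and positively curved away from its poles, where its boundary is the graph of $\|y\|^4$ and of $\|y\|^{3/2}$, respectively. The curvatures tend to zero at one pole and to infinity at the other. Their ratios stay bounded, so $\pi_{1,0}<\infty$.

**Remark 11 (The choice of barrier matters).** Part (b) fails for arbitrary barriers of parameter $O(d)$. For even $d$, the function $-\ln(1-\|x\|^2)+\frac d2\sum_{i\le d/2}x_i^2$ is such a barrier for the ball. Its distortion at the origin is $1+d/2$ for all $k,l<d/2$.

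### 4.2 Application to Online Exp-Concave Optimization

We now show that bounded distortion suffices for a landmark method.

**Assumption 1.** The set $K$ lies in the unit ball. We can evaluate the gradient and Hessian of a $\nu$-self-concordant barrier $\Psi$ with $\kappa_{k,l}(\Psi)\le\kappa$. Its minimizer $w_1$ is given, and $K$ contains the ball of radius $r$ around $w_1$. The losses are $\alpha$-exp-concave, with subgradients of norm at most $1$.

Let $\beta=\min\{1/16,\alpha/2\}$ and $g_t\in\partial f_t(w_t)$. Following [MG23], define
$$\Phi_t(x)=\Psi(x)+200\|x-w_1\|^2+\sum_{s<t}\Big(\langle g_s,x-w_s\rangle+\frac\beta2\langle g_s,x-w_s\rangle^2\Big).$$
Put $A_t=400I+\beta\sum_{s\le t}g_sg_s^\top$, and set
$$N=\Big\lceil\log_2\frac{18\nu^2(1601+4T)^2}{r^2}\Big\rceil,\qquad m=k+l+\Big\lceil\sqrt\kappa\,\big(3+l\ln(2^{N+1}\kappa)\big)\Big\rceil .$$

**Algorithm 1.** In round $t$:

1. Play $w_t$ and observe $g_t$.
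2. For $j=0,\dots,N$, obtain the landmark $(2^jI+A_t)^{-1}$ by a rank-one update.
3. Let $M=\nabla^2\Phi_{t+1}(w_t)$ and $g=\nabla\Phi_{t+1}(w_t)$. With each landmark as preconditioner, run $m$ conjugate gradient iterations on $M\Delta=-g$, starting from zero.
4. Choose the resulting $\Delta$ that minimizes $\langle g,\Delta\rangle+\frac12\Delta^\top M\Delta$. Set $w_{t+1}=w_t+\Delta$.

**Theorem 12.** *Under Assumption 1, the iterates of Algorithm 1 lie in $\operatorname{int}K$, and*
$$\mathrm{Reg}_T\le\nu\ln T+\frac{4d}{\beta}\ln(1+T)+802 .$$
*Each round uses one gradient and one Hessian of $\Psi$, and $O(Nmd^2)=\widetilde O\big((k+(l+1)\sqrt\kappa)\,d^2\big)$ further arithmetic operations.*

The proof is in Appendix B.4. By Theorem 9, a barrier with $\nu=d$ and $\kappa=O(1)$ exists whenever $k$, $l$ and $\pi_{k,l}(K)$ are bounded.

## 5 Discussion

The exact Hessian structure behind OQNS characterizes the ball. Its approximate form, which is all that the landmark method needs, is governed by the Jacobian of the Euclidean projection. All statements hold for any fixed inner product, with ellipsoids in place of balls.

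Our results settle when suitable barriers exist, but not what they cost to evaluate. The universal barrier is expensive in general, and Theorem 12 does not improve on [BZZ26] when Euclidean projections are cheap. We have not optimized the exponent in Theorem 9, and we do not know whether its factor $n^9$ can be replaced by an absolute constant.

## References

- [AHR12] J. Abernethy, E. Hazan, A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Trans. Inf. Theory*, 2012.
- [AKM04] S. Artstein-Avidan, B. Klartag, V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 2004.
- [AKSW12] S. Artstein-Avidan, B. Klartag, C. Schütt, E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.*, 2012.
- [AL86] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
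- [And94] B. Andrews. Contraction of convex hypersurfaces in Euclidean space. *Calc. Var. PDE*, 1994.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- [BZZ26] H. Bai, Y. Zhang, L. Zhang. Online Newton Step without Mahalanobis projections. arXiv:2612.36679.
- [CFG+16] U. Caglar, M. Fradelizi, O. Guédon, J. Lehec, C. Schütt, E. Werner. Functional versions of $L_p$-affine surface area and entropy inequalities. *IMRN*, 2016.
- [GM23] K. Gatmiry, Z. Mhammedi. Projection-free online convex optimization via efficient Newton iterations. arXiv:2306.11121.
- [HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- [HG02] R. Hauser, O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Found. Comput. Math.*, 2002.
- [Hil13] R. Hildebrand. Hessian potentials with parallel derivatives. arXiv:1303.7366.
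- [KL25] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- [KM05] L. Kovalev, D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.*, 2005.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- [LY21] Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.*, 2021.
- [MG23] Z. Mhammedi, K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. *COLT*, 2023. arXiv:2211.01357.
- [Nes18] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- [NN94] Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- [WZZ26] Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. *COLT*, 2026. arXiv:2512.23190.

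# Appendices

## A Background on Log-Concave and Self-Concordant Functions

We use the following facts about log-concave functions.

- **(L1) Prékopa–Leindler inequality** (see [BL76]). Suppose that nonnegative measurable functions satisfy $f\big(\frac1{a+1}\sum_{i=0}^az_i\big)\ge\prod_if_i(z_i)^{1/(a+1)}$ for all $z_0,\dots,z_a$. Then $\int f\ge\prod_i(\int f_i)^{1/(a+1)}$. Marginals of log-concave densities are log-concave.
- **(L2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [LV07, Lemma 5.5].
- **(L3) Brascamp–Lieb inequality** [BL76, Theorem 4.2]. Let $X$ have density $e^{-V}$ with $V$ regular. Let $Y$ be its orthogonal projection onto a subspace $L$, with density $e^{-U}$. Then $U$ is regular and $\nabla^2U(y)\succeq\mathbb E[H_L\mid Y=y]$. Here $H=\nabla^2V(X)$, and the Schur complement $H_L$ is the inverse of the compression of $H^{-1}$ to $L$.
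- **(L4) Functional Santaló inequality** [AKM04]. If $W$ is convex on $\mathbb R^m$, $0<\int e^{-W}<\infty$ and $\int ye^{-W(y)}dy=0$, then $\int e^{-W}\int e^{-W^*}\le(2\pi)^m$.
- **(L5) Slicing theorem** [KL25], in its equivalent form for densities. There is an absolute constant $L_0$ such that every log-concave density on $\mathbb R^m$ with identity covariance is bounded by $L_0^m$.
- **(L6)** If finite convex functions $V_j$ converge pointwise to a finite $V$ with $e^{-V}$ integrable, then $\operatorname{Cov}(V_j)\to\operatorname{Cov}(V)$. Indeed, $V\ge V(0)+2$ on a large sphere. Local uniform convergence and convexity give a common bound $V_j(u)\ge c\|u\|-c'$ for large $j$, so dominated convergence applies.

For a self-concordant $\Phi$, let $\|v\|_x^2=v^\top\nabla^2\Phi(x)v$, with dual norm $\|\cdot\|_x^*$. The following facts are standard [Nes18, Chapter 5].

- **(S1)** If $s=\|\Delta\|_x<1$, then $x+\Delta$ is in the domain, $\nabla^2\Phi(x+\Delta)\succeq(1-s)^2\nabla^2\Phi(x)$, and $\|\nabla\Phi(x+\Delta)-\nabla\Phi(x)-\nabla^2\Phi(x)\Delta\|_x^*\le s^2/(1-s)$.
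- **(S2)** If the Newton decrement $\delta=\|\nabla\Phi(x)\|_x^*$ is at most $1/10$, then $\Phi(x)-\min\Phi\le\delta^2$ and $\|x-\arg\min\Phi\|_x\le\delta/(1-\delta)$.
- **(S3)** Let $\Psi$ be a $\nu$-self-concordant barrier of $K$. If $x\pm v\in K$, then $\|v\|_x\le3\nu$. Also, $\Psi(x+\theta(y-x))\le\Psi(x)-\nu\ln(1-\theta)$ for $y\in K$ and $\theta\in[0,1)$.

## B Proofs of Sections 3 and 4

### B.1 Helper Lemmas

The next two lemmas are proved in Appendix C. The first is a variant of the inverse logarithmic Sobolev inequality of [AKSW12], and its proof adapts the argument of [CFG+16].

**Lemma 13.** *Let $Y$ have density $e^{-U}$ on $\mathbb R^m$, with $U$ regular and covariance at least $\sigma^2I$. With $C_0=2\pi e^2L_0^2$,*
$$\mathbb E\ln\det\big(I+\sigma^2\nabla^2U(Y)\big)\le m\ln C_0 .$$

The second collects standard estimates in the form we need.

**Lemma 14.** *Let $Y$ have density $e^{-U}$ on $\mathbb R^m$, with $U$ finite and convex. Let $\bar y$ be its mean and $\Sigma$ its covariance.*

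*(i) $\mathbb EU(Y)\le\min U+m$.*

*(ii) If $\Sigma\succeq\sigma^2I$, then $U(y)\le\min U+2m$ whenever $\|y-\bar y\|\le\sigma/4$.*

*(iii) For every $y$, $\ \|y-\bar y\|\le\sqrt{e\lambda_1(\Sigma)}\,\big(U(y)-\min U+m+1\big)$.*

### B.2 Proof of Lemma 4

Normalize $V$ so that $e^{-V}$ is the density of a random vector $X$, with covariance $\Sigma$. Let $L$ be spanned by the top $2k$ eigenvectors of $\Sigma$, and let $v\perp L$ be a unit eigenvector for $\lambda_d(\Sigma)$. Put $\sigma^2=\lambda_{2k}(\Sigma)$. Define $Y,U,H,H_L$ as in (L3).

*The marginal has many large curvatures.* The quantity $\operatorname{tr}(I-H/\tau)_+$ is nondecreasing in $\tau$, so $H$ satisfies (5) with $\tau=\lambda_1(H)/q$. By Cauchy interlacing applied to $H^{-1}$, the $i$th smallest eigenvalue of $H_L$ is at least the $i$th smallest eigenvalue of $H$. Hence $\operatorname{tr}(\tau I-H_L)_+\le k\tau$.

Let $\bar\tau=\mathbb E[\tau\mid Y]$. Fact (L3) and the convexity and monotonicity of $\operatorname{tr}(\cdot)_+$ give
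$$\operatorname{tr}\big(\bar\tau I-\nabla^2U(Y)\big)_+\le k\bar\tau .$$
The $2k$ eigenvalues $\mu_i$ of $\nabla^2U(Y)$ therefore satisfy $\sum_i\min\{1,\mu_i/\bar\tau\}\ge k$. By concavity of the logarithm,
$$\ln(1+\sigma^2\mu_i)\ge\min\{1,\mu_i/\bar\tau\}\ln(1+\sigma^2\bar\tau).$$
Summing over $i$ and applying Lemma 13 with $m=2k$, we get
$$\mathbb E\ln(1+\sigma^2\bar\tau)\le2\ln C_0.\tag{6}$$

*The narrow direction forces $\bar\tau$ to be large.* Conditionally on $Y$, integration by parts along $v$ gives
$$\operatorname{Cov}\big(\partial_vV(X),\langle v,X\rangle\mid Y\big)=1,\qquad \mathbb E[(\partial_vV(X))^2\mid Y]=\mathbb E[v^\top Hv\mid Y]\le q\bar\tau .$$
By Cauchy–Schwarz, $1/\bar\tau\le q\operatorname{Var}(\langle v,X\rangle\mid Y)$. Thus $\mathbb E[1/\bar\tau]\le q\lambda_d(\Sigma)$.

The function $s\mapsto\ln(1+\sigma^2/s)$ is convex and decreasing. Jensen's inequality and (6) now give
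$$1+\frac{\lambda_{2k}(\Sigma)}{q\lambda_d(\Sigma)}\le C_0^2 .\qquad∎$$

### B.3 Proof of Lemma 8

Translate and normalize so that $e^{-V}$ is the density of a centered random vector $X$, with covariance $\Sigma$. Put $a=k+1$ and $b=l+1$, so that $a+b=n\le d$. In an orthonormal eigenbasis of $\Sigma$, let $L$ be spanned by the top $a$ vectors and $S$ by the bottom $b$ vectors. Let $P_L$ be the orthogonal projector onto $L$, and set
$$\sigma_L^2=\lambda_{k+1}(\Sigma),\qquad\sigma_S^2=\lambda_{d-l}(\Sigma).$$
We must show that $\sigma_L^2/\sigma_S^2\le Cn^9q$.

**Step 1: most points are centers of nearly affine simplices.** Let $\varepsilon=1/(12a)$. Let $y_0,\dots,y_a\in L$ be the vertices of a regular simplex centered at zero, with $\|y_i\|=\varepsilon\sigma_L/4$. This simplex contains the centered ball in $L$ of radius
$$R=\frac{\sigma_L}{48a^2}.$$
For $u\in\mathbb R^d$, define
$$G(u)=\min\Big\{\frac1{a+1}\sum_{i=0}^aV(u+v_i)-V(u)\ :\ \sum_iv_i=0,\ \ P_Lv_i=y_i\Big\}.$$
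The minimum is attained by strong convexity, and $G\ge0$ by convexity. The function $V+G$ is convex, so $G$ is continuous.

Let $e^{-U}$ be the density of $P_LX$. Fix $y\in L$, and let $z_0,\dots,z_a\in L^\perp$ have average $\bar z$. The vectors $v_i=y_i+z_i-\bar z$ are admissible, so
$$(V+G)(y+\bar z)\le\frac1{a+1}\sum_iV(y+y_i+z_i).$$
Apply (L1) on $L^\perp$ and integrate over $y$. This gives
$$\mathbb Ee^{-G(X)}\ge\int_L\exp\Big(-\frac1{a+1}\sum_iU(y+y_i)\Big)dy .$$
Lemma 14(ii) gives $U(y_i/\varepsilon)\le\min U+2a$. By convexity, $U((1-\varepsilon)y+y_i)\le U(y)+2a\varepsilon$. Substituting $(1-\varepsilon)y$ for $y$ in the integral, we obtain
$$\mathbb Ee^{-G(X)}\ge(1-\varepsilon)^ae^{-2a\varepsilon}\ge1-3a\varepsilon=\frac34 .$$
Consequently, $\Pr[G(X)\ge1]\le\frac{1/4}{1-1/e}<\frac12$.

**Step 2: choosing the subspace.** Let $\Sigma_u$ be the covariance of the density proportional to $e^{-V}$ on the fiber $u+S$. The law of total variance gives $\mathbb E\operatorname{tr}\Sigma_X\le b\sigma_S^2$. Lemma 14(i), applied on each fiber, gives $\mathbb E[V(X)-\min_{X+S}V]\le b$. By Markov's inequality and Step 1, there are a point $u$ and admissible vectors $v_i$ such that
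$$\sum_i\big(V(u+v_i)-V(u)\big)<a+1,\qquad\operatorname{tr}\Sigma_u<4b\sigma_S^2,\qquad V(u)-\min_{u+S}V<4b.\tag{7}$$

Up to scaling, the only linear relation among the $y_i$ is $\sum_iy_i=0$. Hence there is a linear map $B:L\to\mathbb R^d$ with $By_i=v_i$ for all $i$. It satisfies $P_L(s+By)=y$ for all $s\in S$ and $y\in L$.

Call a point *good* if $\nabla V$ is differentiable there and $\kappa_{l,k}(\nabla^2V)\le q$. With the $v_i$ fixed, the conditions (7) are open in $u$, by continuity and (L6). By Fubini's theorem, we may therefore move $u$ slightly so that almost every point of $u+S+BL$ is good.

**Step 3: bounds on the subspace.** For $(s,y)\in S\times L$, let
$$W(s,y)=V(u+s+By)-V(u)-\langle\nabla V(u),By\rangle .$$
This function is strongly convex with Lipschitz gradient. The values $W(0,y_i)$ are nonnegative, and by (7) their sum is less than $a+1$. By convexity,
$$W(0,y)\le a+1\qquad\text{for }\|y\|\le R.\tag{8}$$

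Apply Lemma 14(iii) on the fiber $u+S$, at the points $u+s$ and $u$. The triangle inequality and (7) give
$$\|s\|\le\sqrt{4eb}\,\sigma_S\big(W(s,0)+8b+2b+2\big).$$
With $\rho=1/(4\sqrt b\,\sigma_S)$, this implies $W(s,0)\ge\rho\|s\|-12b$. Convexity and (8) then yield, for $\|y\|\le R$,
$$W(s,y)\ge2W(s/2,0)-W(0,-y)\ge\rho\|s\|-24b-(a+1).\tag{9}$$

**Step 4: a partial Legendre transform.** For $p\in S$, let
$$\phi(p,y)=\min_{s\in S}\big(W(s,y)-\langle p,s\rangle\big).$$
This function is concave in $p$ and convex in $y$. By (8) and (9), its oscillation on $\{\|p\|\le\rho,\ \|y\|\le R\}$ is at most $24b+2(a+1)\le24n$.

The map $(s,y)\mapsto(p,y)=(\nabla_sW(s,y),y)$ is a bi-Lipschitz bijection, and $\nabla\phi(p,y)=(-s,\nabla_yW(s,y))$. Thus $\nabla\phi$ is Lipschitz, and almost every $(p,y)$ corresponds to a good point. At such a point, differentiation gives
$$-\nabla_p^2\phi=W_{ss}^{-1},\qquad\nabla_y^2\phi=W_{yy}-W_{ys}W_{ss}^{-1}W_{sy}.\tag{10}$$

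Consider any convex function with Lipschitz gradient and oscillation at most $\Omega$ on a ball of radius $r$ in $\mathbb R^m$. Its outward derivative on the concentric sphere of radius $r/2$ is at most $2\Omega/r$. By the divergence theorem, its average Laplacian on the ball of radius $r/2$ is at most $4m\Omega/r^2$.

Let $\xi$ and $\zeta$ be the traces of the two matrices in (10). Applying this estimate in each variable separately, their averages over $\{\|p\|\le\rho/2,\ \|y\|\le R/2\}$ are at most
$$\bar\xi=96bn/\rho^2\qquad\text{and}\qquad\bar\zeta=96an/R^2 .$$
Hence $\xi/\bar\xi+\zeta/\bar\zeta\le2$ on a set of positive measure. By the arithmetic–geometric mean inequality, some good point satisfies
$$\xi\zeta\le\bar\xi\bar\zeta\le Ca^5b^2n^2\,\sigma_S^2/\sigma_L^2.\tag{11}$$

**Step 5: the eigenvalues at this point.** Let $H$ be the Hessian of $V$ there. Its compression to $S$ is $W_{ss}\succeq I/\xi$. Since $\dim S=l+1$, we have $\lambda_{l+1}(H)\ge1/\xi$.

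For $y\in L$, put $v=By-W_{ss}^{-1}W_{sy}y$. Then $P_Lv=y$, and (10) gives
$$v^\top Hv=y^\top(\nabla_y^2\phi)\,y\le\zeta\|y\|^2\le\zeta\|v\|^2 .$$
These vectors form a subspace of dimension $k+1$, so $\lambda_{d-k}(H)\le\zeta$. The point is good, and therefore
$$q\ge\frac{\lambda_{l+1}(H)}{\lambda_{d-k}(H)}\ge\frac1{\xi\zeta}.$$
Combining this with (11) proves the lemma. ∎

### B.4 Proof of Theorem 12

As in [AHR12, MG23], we track Newton decrements. Let $\delta_t$ and $\delta_t'$ be the decrements of $\Phi_t$ and $\Phi_{t+1}$ at $w_t$. Let $\gamma_t^2=g_t^\top A_t^{-1}g_t$, so that $\gamma_t\le1/20$. Passing from $\Phi_t$ to $\Phi_{t+1}$ adds $g_t$ to the gradient at $w_t$ and increases the Hessian. Hence $\delta_t'\le\delta_t+\gamma_t$.

We have $\delta_1=0$. Assume that $\delta_t\le1/20$, so that $\delta_t'\le1/10$. We show that $w_{t+1}\in\operatorname{int}K$ and $\delta_{t+1}\le\delta_t'/2$, which closes the induction.

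*Range of the Hessian.* Since $K$ lies in the unit ball, (S1) gives $\nabla^2\Psi\succeq I$. Let $x_t=\arg\min\Phi_t$. Its optimality condition gives $\|\nabla\Psi(x_t)\|\le800+2T$.

Write $x_t=w_1+\theta(z-w_1)$ with $z\in\partial K$ and $\theta\in[0,1)$, and let $\psi(s)=\Psi(w_1+s(z-w_1))$. Then $\psi'(0)=0$, and $\psi''(s)\ge(1-s)^{-2}$ by (S1). Integrating gives
$$\frac1{1-\theta}\le1+\psi'(\theta)\le1601+4T.$$
The set $K$ contains the ball of radius $(1-\theta)r$ around $x_t$. By (S1), (S2) and (S3),
$$\nabla^2\Psi(w_t)\preceq2\nabla^2\Psi(x_t)\preceq2^NI.$$

*Accuracy of the step.* Choose $j\in\{0,\dots,N\}$ with $2^j\le\lambda_{d-l}(\nabla^2\Psi(w_t))<2^{j+1}$. By Courant–Fischer, $(2^jI+A_t)^{-1}M$ has at most $k$ eigenvalues above $2\kappa$, at most $l$ below $1$, and none below $2^{-N}$.

After $m$ conjugate gradient iterations, the relative error in the $M$-norm is at most the maximum of $|P|$ on this spectrum, for any polynomial $P$ of degree at most $m$ with $P(0)=1$. Following [AL86], take one factor $1-x/\mu$ for each outlier $\mu$, and multiply by the normalized Chebyshev polynomial of degree $m-k-l$ for $[1,2\kappa]$. The relative error is at most
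$$2\,(2^{N+1}\kappa)^l\,e^{-(m-k-l)/\sqrt\kappa}\le1/8 .$$
Step 4 selects the candidate with the smallest error. Thus $s=\|\Delta\|_M\le9\delta_t'/8<1$, and (S1) gives feasibility and
$$\delta_{t+1}\le\frac1{1-s}\Big(\frac{\delta_t'}8+\frac{s^2}{1-s}\Big)\le\frac{\delta_t'}2 .$$

*Regret.* With $\delta_0'=0$, we have $\delta_t'\le\delta_{t-1}'/2+\gamma_t$. Minkowski's inequality and the bound $\beta\gamma_t^2\le\ln(\det A_t/\det A_{t-1})$ give
$$\sum_t(\delta_t')^2\le4\sum_t\gamma_t^2\le\frac{4d}\beta\ln(1+T).$$
Since $\Phi_{t+1}(w_t)=\Phi_t(w_t)$, fact (S2) implies $\min\Phi_t-\min\Phi_{t+1}\le(\delta_t')^2$.

By [HAK07, Lemma 3], $f_t(w_t)-f_t(u)\le\langle g_t,w_t-u\rangle-\frac\beta2\langle g_t,w_t-u\rangle^2$ for all $u\in K$. Summing over $t$, we get for $u\in\operatorname{int}K$
$$\sum_t\big(f_t(w_t)-f_t(u)\big)\le\Phi_1(u)-\Phi_{T+1}(u)\le\Phi_1(u)-\min\Phi_1+\sum_t(\delta_t')^2 .$$
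Given $w\in K$, take $u=w+(w_1-w)/T$. Replacing $w$ by $u$ changes the total loss by at most $2$. By (S3), $\Phi_1(u)-\min\Phi_1\le\nu\ln T+800$. This proves the regret bound.

Each round performs $N+1$ rank-one updates and $(N+1)m$ conjugate gradient iterations, each costing $O(d^2)$. ∎

## C Proofs of Helper Lemmas

### C.1 Proof of Lemma 13

Let $\Sigma$ be the covariance of $Y$. For $A\succeq0$, we have $\det(I+\sigma^2A)\le\det(I+\Sigma^{1/2}A\Sigma^{1/2})$. After an affine change of variables, we may therefore assume that $\mathbb EY=0$, $\Sigma=I$ and $\sigma=1$.

Let $W(y)=U(y)+\|y\|^2/2-\langle c,y\rangle$, where $c$ minimizes $\int e^{-W}$. A minimizer exists because $e^{-U}$ is positive everywhere. Its optimality condition says that $e^{-W}$ has barycenter zero. Jensen's inequality gives
$$\int e^{-W}=\mathbb Ee^{\langle c,Y\rangle-\|Y\|^2/2}\ge e^{-m/2}.$$
By (L4), it follows that $\ln\int e^{-W^*}\le m\ln(2\pi)+m/2$.

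Now change variables by the diffeomorphism $\nabla W$ and apply Jensen's inequality again:
$$\ln\int e^{-W^*}=\ln\mathbb E\Big[e^{U+W-\langle Y,\nabla W\rangle}\det\nabla^2W\Big]\ge\mathbb E\big[U+W-\langle Y,\nabla W\rangle+\ln\det\nabla^2W\big],$$
where all functions are evaluated at $Y$. We have $\mathbb EW=\mathbb EU+m/2$. Integration by parts gives $\mathbb E\langle Y,\nabla W\rangle=2m$, and (L5) gives $\mathbb EU\ge-m\ln L_0$. Therefore
$$\mathbb E\ln\det(I+\nabla^2U)\le m\big(\ln(2\pi)+2+2\ln L_0\big).\qquad∎$$

### C.2 Proof of Lemma 14

(i) Let $y_*$ minimize $U$. Convexity and integration by parts give
$$\mathbb EU(Y)-U(y_*)\le\mathbb E\langle\nabla U(Y),Y-y_*\rangle=m.$$

(ii) Let $Z$ be the closure of the convex set of points $\mathbb E[w(Y)Y]$ with $0\le w\le2$ and $\mathbb Ew(Y)=1$. By Jensen's inequality and (i), $U\le\min U+2m$ on $Z$.

Fix a unit vector $v$, and let $c$ be the median of $\langle v,Y\rangle$. Taking $w=2\cdot\mathbf 1\{\langle v,Y\rangle>c\}$ gives
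$$h_Z(v)-\langle v,\bar y\rangle\ge\mathbb E|\langle v,Y\rangle-c|.$$
By (L2), the density of $\langle v,Y\rangle$ is at most $1/\sigma$, so the right side is at least $\sigma/4$. Hence $Z$ contains the ball of radius $\sigma/4$ around $\bar y$.

(iii) Let $D=U(y)-\min U$, $\varepsilon=1/(m+D+1)$ and $Y'=(1-\varepsilon)Y+\varepsilon y$. Convexity gives $U(Y')\le U(Y)+\varepsilon D$. The density of $Y'$ is therefore at most $(1-\varepsilon)^{-m}e^{\varepsilon D}\le e$ times the density of $Y$. For the unit vector $v$ in the direction of $y-\bar y$,
$$\varepsilon^2\|y-\bar y\|^2=\big(\mathbb E\langle v,Y'-\bar y\rangle\big)^2\le e\,\mathbb E\langle v,Y-\bar y\rangle^2\le e\lambda_1(\Sigma).\qquad∎$$
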